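# Local Depth under Extreme Localization: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paindaveine and Van Bever (2013) showed that, for a sufficiently regular depth, local depth tends to the maximal depth value as the locality level goes to zero, at any point where the density is positive and continuous. We give a short, self-contained proof under their assumptions, including the invariance of the depth that they use without listing it. A single likelihood ratio inequality replaces their volume asymptotics and case analysis. We also give a short proof of their consistency theorem for invariant, weakly continuous depths and absolutely continuous distributions, provided that the relevant depth contours have probability zero. The original proof relies on this proviso too, and an example shows that the theorem fails without it.

Keywords and phrases: Consistency, extreme localization, local depth, statistical depth functions, symmetrization.

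## 1 INTRODUCTION

A statistical depth function orders the points of $\mathbb R^d$ from the center of a distribution outwards (Tukey, 1975; Zuo and Serfling, 2000a). Since one center cannot describe a multimodal distribution, several local versions of depth have been proposed. Many of them, once rescaled, approach the density as they become more local; see Agostinelli and Romanazzi (2011) and Francisci et al. (2020). The local depth of Paindaveine and Van Bever (2013), hereafter PVB, behaves differently. Their Theorem 4.1 states that, wherever the density is positive and continuous, it tends to the depth of a symmetry center, whatever the value of the density. We regard this as their main theorem, since it supports their claim to measure centrality rather than probability mass.

Later work builds on this theorem and on the companion consistency result, Theorem 3.1 in PVB. Wang et al. (2025) use both to study an integrated local depth. Fernandez-Piana and Svarc (2018) obtain consistency for a version based on univariate projections, and Gismondi et al. (2026) prove analogues of both results for one particular depth on the sphere. For a general depth, we know of no proofs other than those in PVB.

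The original proof of the main theorem compares two distributions conditioned on the same neighborhood, namely the underlying distribution and its symmetrized version. It has four ingredients:

1. the neighborhoods shrink to a point, which rests on a lemma from Paindaveine and Van Bever (2015);
2. the neighborhood of level $\beta$ has probability exactly $\beta$;
3. its volume is asymptotically $\beta$ divided by the density;
4. each Borel set is handled according to whether the point is interior to it, exterior to it, or on its boundary, the last case requiring the limits of two local averages.

The purpose of this note is to show that the last three ingredients are unnecessary. We keep the comparison, which is PVB's idea. Both distributions give the neighborhood the same probability, so conditioning leaves their likelihood ratio unchanged, and this ratio is close to one near the point. The first ingredient is then proved directly, by maximizing depth over a sphere. No earlier result on depth is used.

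The note is organized in the following way. Section 2 recalls the definitions. Section 3 states the main theorem and explains its proof. Section 4 deals with consistency. Section 5 gives two counterexamples, which show that the hypotheses we make explicit cannot be omitted. Complete proofs are in the Appendix.

## 2 DEPTH AND LOCAL DEPTH

### 2.1 Depth functions

A depth associates with each distribution $P$ on $\mathbb R^d$ a bounded Borel function $D(\cdot,P)\ge0$. The standard example is the halfspace depth $D_H(\mathbf y,P)=\inf_{\|\mathbf u\|=1}P[H_{\mathbf y,\mathbf u}]$, where $H_{\mathbf y,\mathbf u}=\{\mathbf z:\mathbf u'(\mathbf z-\mathbf y)\ge0\}$. We write $P^{\mathbf X}$ for the distribution of $\mathbf X$. Apart from the first one, the following properties carry the same labels as in PVB.

- **(P1′)** *Invariance:* $D(s\mathbf y+\mathbf b,P^{s\mathbf X+\mathbf b})=D(\mathbf y,P^{\mathbf X})$ for $s=\pm1$ and all $\mathbf y,\mathbf b\in\mathbb R^d$.
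- **(P2)** *Maximality:* any center of (central, angular or halfspace) symmetry of $P$ maximizes $D(\cdot,P)$.
- **(P3)** *Monotonicity:* $D(\cdot,P)$ is non-increasing along every halfline that starts at one of its maximizers.
- **(Q1)** *Weak continuity:* if $P_n\to P$ weakly and $P$ is absolutely continuous, then $D(\mathbf y,P_n)\to D(\mathbf y,P)$ for all $\mathbf y$.
- **(Q1⁺)** *Uniform weak continuity:* if $P_n,P_n'$ are absolutely continuous and $P_n[B]-P_n'[B]\to0$ for every Borel set $B$, then $D(\mathbf y,P_n)-D(\mathbf y,P'_n)\to0$ for all $\mathbf y$.
- **(Q2)** *Unique maximum:* if $P$ is absolutely continuous and centrally symmetric about a point $\boldsymbol\theta$ of its support, then $D(\boldsymbol\theta,P)>D(\mathbf y,P)$ for all $\mathbf y\ne\boldsymbol\theta$.
- **(Q3)** *Constant central value:* there is a constant $c_D$ such that $D(\boldsymbol\theta,P)=c_D$ whenever $P$ is absolutely continuous and centrally symmetric about $\boldsymbol\theta$.

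Property (P1′) is a special case of affine invariance, which is part of PVB's definition of a statistical depth function. They do not repeat invariance in their theorems, but their proofs use it, both for the continuity of depth and for the symmetry of the neighborhoods. Their main theorem is false without it (Section 5.1).

### 2.2 Neighborhoods and local depth

Fix $\mathbf x\in\mathbb R^d$ and $P=P^{\mathbf X}$. Let
$$P_{\mathbf x}=\tfrac12P^{\mathbf X}+\tfrac12P^{2\mathbf x-\mathbf X}\qquad\text{and}\qquad h=D(\cdot,P_{\mathbf x}).$$

**Definition 1 (PVB)** *For $\beta\in(0,1]$, the neighborhood of $\mathbf x$ at level $\beta$ is*
$$R^\beta_{\mathbf x}=\{h\ge\alpha_\beta\},\qquad\text{with }\ \alpha_\beta=\max\{\alpha\ge0:P_{\mathbf x}[h\ge\alpha]\ge\beta\},\tag{2.1}$$
*and the $\beta$-local depth of $\mathbf x$ is $LD^\beta(\mathbf x,P)=D(\mathbf x,P[\,\cdot\,|R^\beta_{\mathbf x}])$.*

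The maximum exists because $\alpha\mapsto P_{\mathbf x}[h\ge\alpha]$ is left-continuous and decreases from one to zero. Thus $R^\beta_{\mathbf x}$ is the smallest depth region of $P_{\mathbf x}$ with probability at least $\beta$.

Under (P1′), we have $h(2\mathbf x-\mathbf y)=h(\mathbf y)$. Every set $\{h\ge\alpha\}$ is therefore symmetric about $\mathbf x$, so that
$$P[h\ge\alpha]=P_{\mathbf x}[h\ge\alpha].\tag{2.2}$$

## 3 EXTREME LOCALIZATION

The following result is Theorem 4.1 of PVB. Their assumption (P2) is omitted because it is not needed.

**Theorem 1** *Let $D$ satisfy (P1′), (P3), (Q1⁺), (Q2), and (Q3). Let $P$ have a density $f$ that is positive and continuous at $\mathbf x$. Then $LD^\beta(\mathbf x,P)\to c_D$ as $\beta\to0$.*

To see why, let $g(\mathbf y)=\frac12\{f(\mathbf y)+f(2\mathbf x-\mathbf y)\}$ be the density of $P_{\mathbf x}$, and put $f/g=1$ where $g$, and hence $f$, vanishes. By (2.2), $P$ and $P_{\mathbf x}$ give the same positive probability to $R=R^\beta_{\mathbf x}$. Hence, for every Borel set $B$,
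$$\big|P[B|R]-P_{\mathbf x}[B|R]\big|\ \le\ \frac{\int_R|f-g|}{\int_Rg}\ \le\ \sup_R\Big|\frac fg-1\Big|.\tag{3.1}$$
The right-hand side tends to zero when $R$ shrinks to $\mathbf x$, while $\mathbf x$ has depth $c_D$ with respect to the symmetric distribution $P_{\mathbf x}[\,\cdot\,|R]$. Only the shrinking remains to be checked, which is done in the Appendix.

The argument uses less than the theorem assumes. First, (Q1⁺) is only applied to pairs of distributions whose total variation distance tends to zero. Second, the assumption on $f$ only serves to ensure that $\mathbf x$ is in the support of $P$ and that $f/g\to1$ at $\mathbf x$. The conclusion thus extends to some zeros and poles of the density, for instance to $f(\mathbf y)=\|\mathbf y-\mathbf x\|^ak(\mathbf y)$, with $a>-d$ and $k$ positive and continuous at $\mathbf x$.

## 4 SAMPLE LOCAL DEPTH

Let $P^{(n)}$ be the empirical distribution of the first $n$ terms of an i.i.d. sequence from $P$. Sample local depth is obtained by applying Definition 1 to $P^{(n)}$. Theorem 3.1 in PVB asserts its strong consistency for any absolutely continuous $P$, under (P2), (P3), and (Q1). The proof uses the identity $P[R_{\mathbf x}^\gamma]=\gamma$ for all $\gamma\in(0,1]$. By (2.1)–(2.2), this identity holds exactly when $\alpha\mapsto P[h\ge\alpha]$ has no jump, that is, under the following condition.

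- **(N)** *Null contours:* $P[h=\alpha]=0$ for every $\alpha\ge0$.

PVB deduce the identity from the continuity of $h$. A continuous function may have a plateau, however, and Section 5.2 shows that their consistency theorem is false as printed. We therefore assume (N). Conditions of this type are classical in the convergence theory of depth regions; see Zuo and Serfling (2000b) and, for the role of plateaus, Dyckerhoff (2016). On the other hand, (P2) and (P3) can be dropped.

**Theorem 2** *Let $D$ satisfy (P1′) and (Q1). Let $P$ be absolutely continuous, and let $\mathbf x$ be such that (N) holds. If $\beta_n\in(0,1]$ and $\beta_n\to\beta\in(0,1]$, then $LD^{\beta_n}(\mathbf x,P^{(n)})\to LD^\beta(\mathbf x,P)$ almost surely.*

The original proof encloses the sample neighborhood between two population ones, by means of a theorem of Zuo and Serfling (2000b). Ours does not need the regions to converge. It only asks whether one random point falls in its neighborhood, which is decided by the depth rank of that point in the sense of Liu and Singh (1993).

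For absolutely continuous $P$, integration in polar coordinates shows that (N) holds if $h$ is strictly decreasing along the halflines from $\mathbf x$. For halfspace depth, (N) is automatic. We claim no novelty for this fact, and prove it for completeness.

**Proposition 1** *If $D=D_H$ and $P$ is absolutely continuous, then (N) holds for every $\mathbf x$.*

## 5 EXAMPLES

Both examples are univariate. Neither is used in the proofs.

### 5.1 Theorem 1 fails without invariance

Let
$$D(y,P)=\min\big\{P[(-\infty,y]],\ 2P[[y,\infty)]^2\big\}.$$
This is the minimum of a non-decreasing and a non-increasing function of $y$, which gives (P3). It is a Lipschitz function of two probabilities, which gives (Q1⁺). Any symmetry center $\theta$ is a median, so that $D(\theta,P)\ge1/2\ge D(y,P)$ for $y\neq\theta$. For an absolutely continuous, centrally symmetric $P$, the first inequality is an equality, and the second is strict if $\theta$ is in the support. Hence (P2), (Q2), and (Q3) hold, with $c_D=1/2$.

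Take $P=\mathrm{Unif}(-1/2,1/2)$ and $x=0$. For $\beta<1$, we have $R^\beta_x=[-a,b]$, where $a+b=\beta$ and $\frac12-a=2(\frac12-b)^2$. Thus $a/b\to2$ as $\beta\to0$, and
$$LD^\beta(x,P)=\min\{a/\beta,\ 2(b/\beta)^2\}\to2/9\ne c_D.$$

### 5.2 Theorem 2 fails without null contours

Let $m(P)=\max_zP[\{z\}]$, and let $\varphi(t)=\min(t,\frac18)+\max(t-\frac14,0)$, which is flat on $[\frac18,\frac14]$. Define
$$D(y,P)=\varphi\big(D_H(y,P)\big)+m(P)\,D_H(y,P).$$
This depth is affine-invariant and vanishes at infinity. For each $P$, it is a non-decreasing function of $D_H(\cdot,P)$, so it satisfies (P2) and (P3). On absolutely continuous distributions it equals $\varphi(D_H)$, so it satisfies (Q1⁺), (Q2), and (Q3). Finally, if $P_n$ converges weakly to an absolutely continuous $P$, then the distribution functions converge uniformly. This gives $m(P_n)\to0$ and $D_H(y,P_n)\to D_H(y,P)$, hence (Q1).

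Take $P=\mathrm{Unif}(0,1)$, $x=1/3$, and $\beta_n=\beta=2/3$. Since $D_H(y,P_x)=\frac12P[|X-x|\ge|y-x|]$, the variable $D_H(X,P_x)$ is uniform on $(0,\frac12)$. Thus $P[h>\frac18]=\frac12$ and $P[h\ge\frac18]=\frac34$. It follows that $\alpha_\beta=\frac18$, that $P[\,\cdot\,|R^\beta_x]=\mathrm{Unif}(0,\frac34)$, and that
$$LD^\beta(x,P)=\varphi(4/9)=23/72.$$

In the sample case, $m(P_x^{(n)})>0$, so that $D(\cdot,P^{(n)}_x)$ is a strictly increasing function of $D_H(\cdot,P_x^{(n)})$. Almost surely, the neighborhood therefore contains exactly the $\lceil2n/3\rceil$ observations closest to $x$, and their empirical distribution converges weakly to $\mathrm{Unif}(0,\frac23)$. By (Q1),
$$LD^\beta(x,P^{(n)})\to\varphi(1/2)=27/72\quad\text{almost surely.}$$

## A Appendix

The only analytic fact quoted in the first proof is the continuity of translation in $L^1$: if $g$ is integrable, then $\int|g(\mathbf z+\mathbf b)-g(\mathbf z)|\,d\mathbf z\to0$ as $\mathbf b\to\mathbf 0$ (Folland, 1999, Proposition 8.5).

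**Proof of Theorem 1.** The function $h$ is continuous. Indeed, if $\mathbf y_n\to\mathbf y$, then (P1′) gives $h(\mathbf y_n)=D(\mathbf y,P_n)$, where $P_n$ has density $g(\cdot+\mathbf y_n-\mathbf y)$. These densities tend to $g$ in $L^1$, so $h(\mathbf y_n)\to h(\mathbf y)$ by (Q1⁺).

Fix $\varepsilon>0$. Since $\mathbf x$ is in the support of $P_{\mathbf x}$, it is the unique maximizer of $h$ by (Q2). We may therefore choose $\alpha$ with
$$\max_{\|\mathbf y-\mathbf x\|=\varepsilon}h(\mathbf y)<\alpha<h(\mathbf x).$$
By (P3), the set $\{h\ge\alpha\}$ lies in the ball with center $\mathbf x$ and radius $\varepsilon$. It has $\mathbf x$ as an interior point, so $\beta_0=P_{\mathbf x}[h\ge\alpha]$ is positive. By (2.1), $R^\beta_{\mathbf x}$ lies in this ball for all $\beta\le\beta_0$.

Now, $f/g$ is continuous at $\mathbf x$ and equals one there. Since $\varepsilon$ was arbitrary, (3.1) yields
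$$\sup_B\big|P[B|R^\beta_{\mathbf x}]-P_{\mathbf x}[B|R^\beta_{\mathbf x}]\big|\to0\quad\text{as }\beta\to0.$$
Both conditional distributions are absolutely continuous, and the second is centrally symmetric about $\mathbf x$. Using (Q3), and then (Q1⁺) along any sequence of levels tending to zero, we obtain
$$LD^\beta(\mathbf x,P)-c_D=D\big(\mathbf x,P[\,\cdot\,|R^\beta_{\mathbf x}]\big)-D\big(\mathbf x,P_{\mathbf x}[\,\cdot\,|R^\beta_{\mathbf x}]\big)\to0.\qquad\square$$

The second proof uses three classical facts.

- Almost surely, $P^{(n)}\to P$ weakly (Varadarajan, 1958).
- If $P_n\to P$ weakly on $\mathbb R^d$, then some probability space carries $\mathbf Y_n\sim P_n$ and $\mathbf Y\sim P$ with $\mathbf Y_n\to\mathbf Y$ almost surely (Skorokhod's theorem; Billingsley, 1999, Theorem 6.7).
- Distribution functions that converge weakly to a continuous distribution function converge uniformly (Pólya's theorem; van der Vaart, 1998, Lemma 2.11).

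**Proof of Theorem 2.** Fix a sequence of observations for which $P^{(n)}\to P$ weakly, and let $h_n=D(\cdot,P_{\mathbf x}^{(n)})$. If $\mathbf y_n\to\mathbf y$, then the translate of $P^{(n)}_{\mathbf x}$ by $\mathbf y-\mathbf y_n$ converges weakly to $P_{\mathbf x}$. By (P1′) and (Q1), it follows that $h_n(\mathbf y_n)\to h(\mathbf y)$.

On an auxiliary probability space, take $\mathbf Y_n\sim P^{(n)}$ and $\mathbf Y\sim P$ with $\mathbf Y_n\to\mathbf Y$ a.s. Then $T_n=h_n(\mathbf Y_n)\to T=h(\mathbf Y)$ a.s. By (N), the distribution function $F$ of $T$ is continuous, so the distribution functions $F_n$ of $T_n$ converge to it uniformly. By (2.1)–(2.2), the sample and population neighborhoods are $\{h_n\ge a_n\}$ and $\{h\ge a\}$, where
$$F_n(a_n-)\le1-\beta_n\le F_n(a_n)\qquad\text{and}\qquad F(a)=1-\beta.$$
Hence $F(a_n)\to F(a)$, and $F(T_n)-F(a_n)\to F(T)-F(a)$ a.s. This limit is a.s. non-zero, because $F(T)$ is uniform on $(0,1)$. Since $F$ is non-decreasing, we conclude that $\mathbb I[T_n\ge a_n]\to\mathbb I[T\ge a]$ a.s.

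The event $\{T\ge a\}$ has probability $\beta>0$, so dominated convergence gives
$$\mathrm E[\psi(\mathbf Y_n)\,|\,T_n\ge a_n]\to\mathrm E[\psi(\mathbf Y)\,|\,T\ge a]$$
for every bounded continuous $\psi$. In other words, $P^{(n)}[\,\cdot\,|h_n\ge a_n]$ converges weakly to the absolutely continuous distribution $P[\,\cdot\,|R^\beta_{\mathbf x}]$. Property (Q1) completes the proof. □

**Proof of Proposition 1.** Suppose that $P[h=\alpha]>0$. Since $P\le2P_{\mathbf x}$, the set $E=\{h=\alpha,\ g>0\}$ has positive Lebesgue measure, hence contains a Lebesgue density point $\mathbf y$. Hyperplanes are $P_{\mathbf x}$-null, so $\mathbf u\mapsto P_{\mathbf x}[H_{\mathbf y,\mathbf u}]$ is continuous and attains its infimum $\alpha$ at some unit vector $\mathbf u$.

Every half-ball centered at $\mathbf y$ meets $E$ in a set of positive measure. In particular, there is $\mathbf z\in E$ with $\mathbf u'(\mathbf z-\mathbf y)>0$. The slab $H_{\mathbf y,\mathbf u}\setminus H_{\mathbf z,\mathbf u}$ contains such a half-ball, so it has positive $P_{\mathbf x}$-probability. Therefore $h(\mathbf z)\le P_{\mathbf x}[H_{\mathbf z,\mathbf u}]<\alpha$, which contradicts $\mathbf z\in E$. □

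## References

Agostinelli, C. and Romanazzi, M. (2011), "Local depth," *J. Statist. Plann. Inference*, 141, 817–830.

Billingsley, P. (1999), *Convergence of Probability Measures*, 2nd ed., New York: Wiley.

Dyckerhoff, R. (2016), "Convergence of depths and depth-trimmed regions," arXiv:1611.08721.

Fernandez-Piana, L. and Svarc, M. (2018), "A local depth measure for general data," arXiv:1803.03627.

Folland, G. B. (1999), *Real Analysis*, 2nd ed., New York: Wiley.

Francisci, G., Agostinelli, C., Nieto-Reyes, A., and Vidyashankar, A. N. (2020), "Analytical and statistical properties of local depth functions motivated by clustering applications," arXiv:2008.11957.

Gismondi, G., Rivieccio, R., and Pandolfo, G. (2026), "Local depth-based classification of directional data," arXiv:2602.19648.

Liu, R. Y. and Singh, K. (1993), "A quality index based on data depth and multivariate rank tests," *J. Amer. Statist. Assoc.*, 88, 252–260.

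Paindaveine, D. and Van Bever, G. (2013), "From depth to local depth: a focus on centrality," *J. Amer. Statist. Assoc.*, 108, 1105–1119.

— (2015), "Nonparametrically consistent depth-based classifiers," *Bernoulli*, 21, 62–82.

Tukey, J. W. (1975), "Mathematics and the picturing of data," in *Proceedings of the International Congress of Mathematicians (Vancouver, 1974), Vol. 2*, pp. 523–531.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge: Cambridge University Press.

Varadarajan, V. S. (1958), "On the convergence of sample probability distributions," *Sankhyā*, 19, 23–26.

Wang, S., Leblanc, A., and McNicholas, P. D. (2025), "$\beta$-integrated local depth and corresponding partitioned local depth representation," arXiv:2506.14108.

Zuo, Y. and Serfling, R. (2000a), "General notions of statistical depth function," *Ann. Statist.*, 28, 461–482.

— (2000b), "Structural properties and convergence results for contours of sample statistical depth functions," *Ann. Statist.*, 28, 483–499.
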